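# A short proof of global and pointwise adaptation to Lipschitz and analytic functions

Claude

*Autonomous unpublished manuscript*

Suppose that a signal observed in white noise is either Lipschitz or analytic, and that neither its type nor its smoothness is known. Efromovich (1998) stated that ignorance of the type costs nothing in global or pointwise risk. We derive all four bounds of that theorem, including the sharp constant, from two elementary lemmas, one on shrinking a block of coefficients and one on choosing a cut-off. Each lemma is proved by bounding the error for every realization of the noise and then taking an expectation. The global estimator is the original one. The original two-stage pointwise estimator is replaced by a one-stage rule. Some change is necessary: an example shows that the two-stage estimator does not have the stated rate.

*Keywords:* adaptive estimation; analytic and Lipschitz functions; blockwise shrinkage; white noise

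## 1. Introduction

The cost of not knowing the smoothness of a signal depends on the loss. Over Lipschitz classes the global rate is preserved (Efromovich and Pinsker 1984), whereas the pointwise rate deteriorates by a logarithmic factor (Lepskii 1990; Brown and Low 1996). Over analytic classes only the pointwise constant deteriorates (Efromovich 1998). The main result of the last paper, its Theorem 4.1, is that all these levels of accuracy remain attainable over the union of the two families.

The global half of that result was deduced from three lemmas of Efromovich and Pinsker (1984), which compare the estimator with a linear oracle. A later form of this comparison is Lemma 2.1 in Efromovich (2008). For related continuous shrinkage rules, Cai (1999) and Cavalier and Tsybakov (2001) use Stein's unbiased risk formula and chi-squared tail bounds. The pointwise half was deduced from the analysis of a Lepskii-type rule in Efromovich and Low (1994), a separate analysis of a second rule for analytic functions, and an argument joining the two. General approaches to pointwise adaptation have since been developed through tests between classes (Cai and Low 2005) and penalized comparison of all pairs of candidates (Laurent *et al.* 2008).

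We show that much less is needed. For global risk, Pythagoras' theorem and a sixth moment replace the linear oracle, Stein's formula and the tail bounds (Lemma A.3). For pointwise risk, one rule that compares only neighbouring candidates serves both families, and the probability of a wrong choice never has to be estimated (Lemma A.2). The only result quoted in the proofs of the upper bounds is Jackson's approximation theorem.

Several ingredients have earlier sources. Comparing a shrinkage rule with keeping or discarding the data follows Donoho and Johnstone (1994) and Cai (1999). Splitting the noise along and across the signal goes back to Stein (1956); see Brown and Zhao (2012). The form of the cut-off rule is taken from the analytic case in Efromovich (1998), and comparison of neighbours also appears in Pereverzev and Schock (2005). Thresholds that grow with the distance from the smoothest candidate were used by Delyon and Juditsky (1996) and Lepski and Spokoiny (1997). Our lower-bound arguments are condensed versions of the known ones.

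Section 2 describes the model and the estimators. Section 3 states the companion results for analytic functions, which we also prove. Section 4 states the main theorem and the counterexample. The proofs are collected in the Appendix. Theorems are numbered as in Efromovich (1998).

## 2. Statistical framework and notation

The observation is $dY_n(t)=f(t)\,dt+n^{-1/2}dW(t)$, $0\le t\le1$, where $W$ is a standard Brownian motion. Put $\varphi_0=1$, $\varphi_{2j-1}(t)=2^{1/2}\sin(2\pi jt)$ and $\varphi_{2j}(t)=2^{1/2}\cos(2\pi jt)$. With $\theta_j=\int_0^1f\varphi_j$ we have
$$\hat\theta_j=\int_0^1\varphi_j\,dY_n=\theta_j+n^{-1/2}\xi_j ,$$
where the $\xi_j$ are independent standard normal variables.

Let $\alpha=m+\alpha^*>1/2$, with $m$ an integer and $0<\alpha^*\le1$. The class $Lip_\alpha$ consists of the 1-periodic functions with $|f^{(m)}(u)-f^{(m)}(v)|\le L|u-v|^{\alpha^*}$ for all $u,v$. For $\gamma>0$, the class $A_\gamma$ is given by $|\theta_0|\le M$ and $|\theta_{2j-1}|,|\theta_{2j}|\le Me^{-\gamma j}$, $j\ge1$. No estimator below uses $\alpha$, $L$, $\gamma$ or $M$.

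We write $\|\cdot\|$ for the norm of $L_2[0,1]$, $|\cdot|$ for the Euclidean norm, $\|Z\|_2=(\mathrm EZ^2)^{1/2}$, and $I(\cdot)$ for an indicator. Throughout, $n$ is sufficiently large. Positive constants $C,c$ and terms $o(1)$ may depend on the fixed parameters, but not on $f$.

*The global estimator.* Let $B_k=\{(k-1)k+1,\dots,k(k+1)\}$, $\tau_k=1/\ln(k+3)$ and $y_k=n^{1/2}(\hat\theta_j)_{j\in B_k}\in\mathbb R^{2k}$. The estimator of Efromovich (1998) can be written as
$$\check f_n(S,t)=\hat\theta_0+\sum_{1\le k\le S}\lambda_k\sum_{j\in B_k}\hat\theta_j\varphi_j(t),\qquad 
\lambda_k=\Big(1-\frac{2k}{|y_k|^2}\Big)I\big(|y_k|^2>2k(1+\tau_k)\big).\tag{2.1}$$

*The pointwise estimators.* Let $Q$ be the least integer exceeding $\ln n$. Given candidates $X_1,\dots,X_Q$ and thresholds $0<z_1\le\dots\le z_Q$, put $D_r=X_{r+1}-X_r$ and
$$\hat r=\min\{s\in\{1,\dots,Q\}:\ |D_r|\le z_r\text{ for all }s\le r<Q\}.\tag{2.2}$$
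Thus $X_{\hat r}$ is the candidate that follows the last large increment. We apply (2.2) to partial sums and to de la Vallée Poussin sums,
$$\hat f_n(N,t)=\sum_{0\le j\le N}\hat\theta_j\varphi_j(t),\qquad
V_n(J,t)=\hat\theta_0+\sum_{j\ge1}w_J(j)\big[\hat\theta_{2j-1}\varphi_{2j-1}(t)+\hat\theta_{2j}\varphi_{2j}(t)\big],$$
where $w_J(j)=\min\{1,(2-j/J)_+\}$.

For analytic functions, fix $q>0$ and define $\bar f_n(t)=X_{\hat r}$ with
$$X_r=\hat f_n(rq\ln n,t),\qquad z_r^2=rq\ln(n)/n.\tag{2.3}$$
For the union of the two families, define $\tilde f_n(t)=X_{\hat r}$ with
$$X_r=V_n(J_r,t),\qquad J_r=2^rQ,\qquad z_r^2=192\,rJ_r/n.\tag{2.4}$$
The constant 192 has not been optimized.

## 3. Adaptive estimation of analytic functions

Set $v_n=\gamma^{-1}\ln(n)/n$. This is the benchmark for both losses: even an estimator $f_n$ that uses $\gamma$ and $M$ satisfies
$$\sup_{f\in A_\gamma}\mathrm E_f[f_n(0)-f(0)]^2\ge v_n[1+o(1)],\tag{3.1}$$
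$$\sup_{f\in A_\gamma}\mathrm E_f\|f_n-f\|^2\ge v_n[1+o(1)]\tag{3.2}$$
(Lemma A.1). The constant in (3.1) cannot be attained for all $\gamma$ at once.

**Theorem 3.1.** *Let $b>e$, and suppose that $\sup_{f\in A_{b\gamma}}\mathrm E_f[f_n(0)-f(0)]^2\le b^{-1}v_n[1+o(1)]$. Then*
$$\sup_{f\in A_\gamma}\mathrm E_f[f_n(0)-f(0)]^2\ge[(\ln b)^{1/2}-1]^2\,v_n[1+o(1)].$$

For $\ln b>8$ the factor on the right exceeds the factor $\frac18\ln b$ of the original statement. The rate, on the other hand, can be attained.

**Theorem 3.2.** *For all $q,\gamma,M>0$,*
$$\sup_{f\in A_\gamma}\mathrm E_f[\bar f_n(0)-f(0)]^2\le C\ln(n)/n.$$

The estimator $\bar f_n$ is a slightly corrected form of the original one. The original index, which we denote by $\hat k$, is given by (2.2) and (2.3) with $D_r$ replaced by
$$D_r^*=\sum_{rq\ln n\le j<(r+1)q\ln n}\hat\theta_j .$$
Apart from the convention at the endpoints, the difference is that $D_r^*$ omits the factors $\varphi_j(0)$. Proposition 4.1(b) shows that they are needed.

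## 4. Union of Lipschitz and analytic functions

The main result is the following.

**Theorem 4.1.** *Let $S=n^{1/4}/\ln n$. For all $\alpha>1/2$ and $L,\gamma,M>0$,*
$$\sup_{f\in Lip_\alpha}\mathrm E_f\|\check f_n(S,\cdot)-f\|^2\le Cn^{-2\alpha/(2\alpha+1)},\tag{4.1}$$
$$\sup_{f\in A_\gamma}\mathrm E_f\|\check f_n(S,\cdot)-f\|^2=\gamma^{-1}\ln(n)\,n^{-1}[1+o(1)],\tag{4.2}$$
$$\sup_{f\in Lip_\alpha}\mathrm E_f[\tilde f_n(0)-f(0)]^2\le C(n/\ln n)^{-2\alpha/(2\alpha+1)},\tag{4.3}$$
$$\sup_{f\in A_\gamma}\mathrm E_f[\tilde f_n(0)-f(0)]^2\le C\ln(n)\,n^{-1}.\tag{4.4}$$

These are the four bounds of Efromovich (1998), over the same classes. The analytic bounds match (3.1) in rate and (3.2) in constant. The Lipschitz bounds are the classical minimax rate (Ibragimov and Khasminskii 1981) and adaptive rate (Lepskii 1990).

It remains to explain why the original pointwise estimator, denoted here by $f_n^*$, cannot be used. Its first stage fixes $d>2$, sets $J_s^*=\lfloor d^s\ln^2n\rfloor$ for $0\le s\le K$, where $K=O(\ln n)$, and checks the event
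$$\Omega=\big\{|V_n(J_s^*,0)-V_n(J_0^*,0)|^2\le6\ln(n)J_s^*/n\ \text{ for all } s\le K\big\}.$$
On $\Omega$ it returns $f_n^*(0)=\hat f_n(\hat kq\ln n,0)$. Its value outside $\Omega$ will not matter. The difficulty is that $\Omega$ controls a de la Vallée Poussin sum, while the value returned is a partial sum.

**Proposition 4.1.** (a) *For all $q,d,\alpha$ and $L$, and for infinitely many $n$,*
$$\sup_{f\in Lip_\alpha}\mathrm E_f[f_n^*(0)-f(0)]^2\ge c(\ln n)^{-4\alpha}.$$
*This remains true if $\hat k$ is replaced by the corrected index $\hat r$ of (2.3).*

(b) *If $\gamma q<1$, then both $\hat f_n(\hat kq\ln n,0)$ and $f_n^*(0)$ have maximal risk at least $cn^{-\gamma q}$ over $A_\gamma$.*

This proposition is not used in the proofs of the theorems.

## Appendix

We first record the approximation bounds. Jackson's theorem (DeVore and Lorentz 1993, Chapter 7) states that for $f\in Lip_\alpha$ and $J\ge1$ there is a trigonometric polynomial $P$ of degree at most $J$ with $\sup|f-P|\le C(\alpha)LJ^{-\alpha}$. The Fourier multiplier $w_J(j)=2(1-j/(2J))_+-(1-j/J)_+$ leaves $P$ unchanged. As a combination of two Fejér means, it has norm at most 3 on continuous periodic functions. Hence, for $f\in Lip_\alpha$,
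$$\sum_{j>2J}\theta_j^2\le\|f-P\|^2\le CJ^{-2\alpha},\qquad|\mathrm E_fV_n(J,0)-f(0)|\le4\sup|f-P|\le CJ^{-\alpha}.\tag{A.1}$$
For $f\in A_\gamma$ we have $|\theta_j|\le Me^{-\gamma j/2}$, so
$$\sum_{j>N}|\theta_j|\le Ce^{-\gamma N/2}.\tag{A.2}$$

**Lemma A.1.** *Every estimator satisfies (3.1) and (3.2).*

**Proof.** Let $u$ have density $H^{-1}\cos^2(\pi u/(2H))$ on $[-H,H]$, whose Fisher information is $\pi^2/H^2$. The van Trees inequality (Gill and Levit 1995) says that the Bayes risk for estimating $u$ from one $N(u,1)$ observation is at least $\rho=(1+\pi^2/H^2)^{-1}$.

Put $p=\lfloor\gamma^{-1}\ln(Mn^{1/2}/H)\rfloor$. Let $n^{1/2}\theta_1,\dots,n^{1/2}\theta_{2p}$ be independent copies of $u$, and let all other coefficients vanish. This prior is supported on $A_\gamma$, and the coefficients remain independent given the data. The Bayes risks for $f$ and for $f(0)=2^{1/2}\sum_{j=1}^p\theta_{2j}$ are therefore at least $2p\rho/n=\rho v_n[1+o(1)]$. Let $n\to\infty$ and then $H\to\infty$. □

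**Proof of Theorem 3.1.** We use the Cauchy–Schwarz argument of Brown and Low (1996). Put $p=\lfloor\ln(n)/(2\gamma)\rfloor$ and $g=[\ln(b)/(np)]^{1/2}\sum_{j=1}^p\varphi_{2j}$. The coefficients of $g$ are $o(n^{-1/2})$ and $e^{-\gamma p}\ge n^{-1/2}$, so $g\in A_\gamma$. Also $g(0)^2=\ln(b)v_n[1+o(1)]$.

Under $f=0$, the likelihood ratio $dP_g/dP_0$ has second moment $\exp(n\|g\|^2)=b$. Since $0\in A_{b\gamma}$,
$$|\mathrm E_gf_n(0)|\le[b\,\mathrm E_0f_n(0)^2]^{1/2}\le v_n^{1/2}[1+o(1)].$$
The squared bias at $g$ now gives the assertion. □

All pointwise upper bounds will follow from the next lemma.

**Lemma A.2.** *In (2.2), let $X_1,\dots,X_Q$ be jointly normal with $\operatorname{var}D_r\le s_r^2$, $s_r>0$. Suppose that a number $x$ and an index $k\le Q$ satisfy $|\mathrm EX_r-x|\le z_k/8$ for all $r\ge k$. Then*
$$\|X_{\hat r}-x\|_2\le(\operatorname{var}X_k)^{1/2}+\sum_{r\le k}z_r+2\sum_{r<Q}rs_r\exp\Big(-\frac{z_r^2}{64s_r^2}\Big).\tag{A.3}$$

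**Proof.** For every realization,
$$|X_{\hat r}-X_k|\le\sum_{r<k}z_r+\sum_{k\le r<Q}r|D_r|\,I(|D_r|>z_r).\tag{A.4}$$
Indeed, if $\hat r\le k$, then all increments between $\hat r$ and $k$ are within their thresholds. If $\hat r=m+1>k$, then $X_{\hat r}-X_k=D_k+\dots+D_m$ and $|D_m|>z_m$. Each summand that is within its threshold is smaller in modulus than $D_m$, so these summands and $D_m$ together contribute at most $m|D_m|$. Every other summand appears in the last sum of (A.4).

For $r\ge k$ we have $|\mathrm ED_r|\le z_r/4$, and hence
$$|D_r|\,I(|D_r|>z_r)\le2(|D_r|-z_r/2)_+\le2(|D_r-\mathrm ED_r|-z_r/4)_+ .$$
For a standard normal $\xi$ with density $\phi$ and for $a\ge0$,
$$\mathrm E(|\xi|-a)_+^2=2\int_0^\infty u^2\phi(u+a)\,du\le e^{-a^2/2}.$$
Apply Minkowski's inequality to (A.4), use this bound with $a=z_r/(4s_r)$, and add $\|X_k-x\|_2\le(\operatorname{var}X_k)^{1/2}+z_k$. □

**Proof of Theorem 3.2.** Fix an integer $k\ge1/(\gamma q)$. By (A.2), each candidate (2.3) with $r\ge k$ has bias at most $Cn^{-1/2}\le z_k/8$ in modulus. Apply Lemma A.2 with $x=f(0)$ and $s_r^2=2q\ln(n)/n$. Since $k$ is fixed and $\sum re^{-r/128}<\infty$, each of the three terms of (A.3) is at most $C[\ln(n)/n]^{1/2}$. □

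For global risk we need two facts about a block. Shrinking it is never much worse than keeping it, and is never worse than discarding it by more than a constant factor and a small remainder.

**Lemma A.3.** *Let $y=\mu+\xi$, where $\xi$ is standard normal in $\mathbb R^d$. Let $\tau>0$ and $\lambda=(1-d/|y|^2)\,I(|y|^2>(1+\tau)d)$. Then, with an absolute constant $C$,*
$$\mathrm E|\lambda y-\mu|^2\le\big\{1+[(1+\tau)d+(2d)^{1/2}]^{1/2}\big\}^2,\tag{A.5}$$
$$\mathrm E|\lambda y-\mu|^2\le10|\mu|^2+C\tau^{-5}d^{-2}.\tag{A.6}$$

**Proof.** After a rotation we may assume that $\mu=|\mu|e_1$, where $e_1$ is the first coordinate vector. Write $y=u+v$, where $u=\mu+\xi_1e_1$ and $v=\xi-\xi_1e_1$ are orthogonal. Whatever the value of the indicator, $0\le\lambda\le1$ and $(1-\lambda)|y|^2\le(1+\tau)d$. Since $|u|\le|y|$ and $|v|\le|\xi|$,
$$|\lambda y-u|^2=(1-\lambda)^2|u|^2+\lambda^2|v|^2\le(1-\lambda)(1+\tau)d+\lambda|\xi|^2\le(1+\tau)d+\big||\xi|^2-d\big|.$$
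Now $\operatorname{var}|\xi|^2=2d$ and $\mathrm E|u-\mu|^2=1$, so Minkowski's inequality gives (A.5).

Next put $U=|y|^2-d$ and $Z=\xi_1^2+|\xi|^2-d$. From $2|\mu|\xi_1\le|\mu|^2+\xi_1^2$ we get $U\le2|\mu|^2+Z$. Therefore
$$|\lambda y|^2\le\lambda|y|^2=U\,I(U>\tau d)\le(2U-\tau d)_+\le4|\mu|^2+(2Z-\tau d)_+\le4|\mu|^2+\frac{(2Z)^6}{(\tau d)^5}.$$
We have $\mathrm EZ^6\le Cd^3$, because in the expansion of $\mathrm E[\sum_i(\xi_i^2-1)]^6$ only terms with at most three distinct indices survive. The inequality $|\lambda y-\mu|^2\le2|\lambda y|^2+2|\mu|^2$ gives (A.6). □

**Proof of Theorem 4.1.** *Global risk.* Let $m\le S$ be an integer with $m\to\infty$. In (2.1), apply (A.5) to the blocks $k\le m$ and (A.6) to the blocks $m<k\le S$, with $d=2k$ and $\tau=\tau_k$. The right-hand side of (A.5) is equivalent to $2k$ as $k\to\infty$, and $\sum_k\tau_k^{-5}k^{-2}<\infty$. The coefficient $\hat\theta_0$ contributes $1/n$, and each omitted coefficient contributes $\theta_j^2$. By Parseval's identity, uniformly in $f$,
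$$\mathrm E_f\|\check f_n(S,\cdot)-f\|^2\le\frac{m^2}{n}[1+o(1)]+10\sum_{j>m^2}\theta_j^2 .$$

For $Lip_\alpha$ take $m=\lceil n^{1/(4\alpha+2)}\rceil$, which is at most $S$ because $\alpha>1/2$. By (A.1) the last sum is at most $Cm^{-4\alpha}$, and (4.1) follows.

For $A_\gamma$ take $m=\lceil(\gamma^{-1}\ln n)^{1/2}\rceil$. By (A.2) the last sum is at most $C/n$. This is the upper bound in (4.2), and (3.2) is the lower bound.

*Pointwise risk.* For the candidates (2.4), $\operatorname{var}X_k\le4J_k/n\le z_k^2$. The increment $D_r$ involves fewer than $3J_r$ frequencies, with weights in $[0,1]$, so we may take $s_r^2=6J_r/n$. The thresholds grow at least geometrically, so $\sum_{r\le k}z_r\le Cz_k$. The last term of (A.3) is at most $2(6Q/n)^{1/2}\sum_r r(2/e)^{r/2}\le Cz_k$. Lemma A.2 thus gives, for any $k\le Q$,
$$\mathrm E_f[\tilde f_n(0)-f(0)]^2\le Cz_k^2\quad\text{provided that}\quad\max_{r\ge k}|\mathrm E_fX_r-f(0)|\le z_k/8.\tag{A.7}$$

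For $A_\gamma$ fix $k\ge1$ with $2^k\gamma\ge1/2$. By (A.2) the maximum in (A.7) is at most $Ce^{-\gamma J_k}\le Cn^{-1/2}$, while $z_k^2\asymp\ln(n)/n$. This proves (4.4).

For $Lip_\alpha$ put $\nu=(n/\ln n)^{1/(2\alpha+1)}$, and let $k$ be the least integer with $2^kQ\ge A\nu$, where $A$ is a constant. Then $k\sim\ln(n)/[(2\alpha+1)\ln2]$, so $\ln(n)/(2\alpha+1)\le k\le\ln n$. Since $\nu\ln(n)/n=\nu^{-2\alpha}$,
$$\frac{192A}{2\alpha+1}\,\nu^{-2\alpha}\le z_k^2\le384A\,\nu^{-2\alpha}.$$
By (A.1) the maximum in (A.7) is at most $C(A\nu)^{-\alpha}$, with $C$ independent of $A$. This is at most $z_k/8$ if $A=A(\alpha,L)$ is large enough, and (4.3) follows. □

**Proof of Proposition 4.1.** The difference tested in $\Omega$ at level $s$ has variance at most $4J_s^*/n$. Hence, if $\mathrm E_fV_n(J_s^*,0)$ does not depend on $s$, then $P_f(\Omega)\ge1-Kn^{-3/4}\to1$.

(a) Consider those $n$ for which $N=qQ\ln n$ is not an integer. There are infinitely many, since $N$ increases in steps smaller than 1 while $Q$ stays constant. Put $p=\lfloor N/2\rfloor\asymp\ln^2n$. The weights $w_{J_s^*}(j)$ are piecewise linear in $j$, with corners at $J_s^*$ and $2J_s^*$. Because $d>2$, no two of all these corners are consecutive integers. Choose $l\in\{p,p+1\}$ that is not a corner, and let
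$$f=a(\varphi_{2l-2}-2\varphi_{2l}+\varphi_{2l+2}),\qquad a=\varepsilon p^{-\alpha}.$$
For small $\varepsilon=\varepsilon(\alpha,L)$ we have $f\in Lip_\alpha$. A second difference annihilates linear functions, so $\mathrm E_fV_n(J_s^*,0)=f(0)=0$ for all $s$. Thus $P_f(\Omega)\to1$.

The nonzero coefficients of $f$ with index below $N$ lie in the last tested block and sum to $\pm a$. Therefore $D^*_{Q-1}$ has mean $\pm a$, while $D_{Q-1}$ and $\hat f_n(N,0)$ have mean $\pm2^{1/2}a$. Their standard deviations and the threshold $z_{Q-1}$ of (2.3) are $O(n^{-1/2}\ln n)=o(a)$. With probability tending to one, then, $\hat k=\hat r=Q$ and the returned value $\hat f_n(N,0)$ exceeds $a$ in modulus. As $a^2\asymp(\ln n)^{-4\alpha}$, part (a) follows.

(b) Put $p=\lfloor q\ln(n)/2\rfloor+2$ and $f=Me^{-\gamma p}(\varphi_{2p}-\varphi_{2p-1})\in A_\gamma$. Since $p<J_0^*$, we have $P_f(\Omega)\to1$. The two coefficients cancel in $D_1^*$, so the $D_r^*$ are independent centred normal variables with variances at most $2q\ln(n)/n$. Consequently
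$$P_f(\hat k=1)\ge\prod_{r\ge1}(1-e^{-r/4})>0.$$
On $\Omega\cap\{\hat k=1\}$ both estimators equal $\hat f_n(q\ln n,0)$. This variable is centred and has variance $O(\ln(n)/n)$, which is negligible compared with $f(0)^2\asymp n^{-\gamma q}$. Part (b) follows. □
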